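\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ci}{C_{\mathrm{iid}}}
\newcommand{\Ce}{C_{\mathrm{ex}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}Three-term inequalities for convex functions of averages of i.i.d. random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $a_n$ be the expectation of a nonnegative convex function of the average of $n$ i.i.d. random variables, and let $n\geq 3$. We show that $(a_{n-1},a_n,a_{n+1})$ can be any positive nonincreasing triple. In contrast, on the real line we always have $4a_n\leq 3a_{n-2}+a_{n+1}$, and these are the best weights independent of $n$. In $\R^d$, an inequality $a_n-a_{n+1}\leq C(a_{n-2}-a_n)$ holds for all convex functions and all distributions if and only if $n>d$. The best constant is $(1+o(1))d$ as $d\to\infty$ and $n/d\to\infty$. For exchangeable vectors, it is of order $dn/(n-d)$ for all $n>d$.
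\end{abstract}

\bigskip

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 60E15; Secondary 26D15, 26B25.

\noindent {\em Key words.} convex sequences, sample means, Popoviciu's inequality, convex order, Lewis weights
\end{footnotesize}

\bigskip

\section{Introduction and results}

Throughout, $f$ is a nonnegative convex Borel function on a convex Borel set $D\subset\R^d$, and $X_1,X_2,\ldots$ are random vectors in $D$ with $\E f(X_1)<\infty$. They are i.i.d. unless we say otherwise. We study the sequence
\[
a_n=\E f\left(\frac{X_1+\dots+X_n}{n}\right),\qquad n=1,2,\ldots.
\]
It is nonincreasing, even when the $X_i$ are only exchangeable (see \cite{MP}). Lamkin and Tkocz \cite{LT} asked which inequalities connect three or more of its terms.

For positive random variables, they proved that $(a_n)$ is log-convex when $f$ is completely monotone, and conjectured the same for $f(x)=x^p$, $p>1$. Special cases were settled in \cite{JL,Oui}, and the full conjecture by Gon\c{c}alves, Madrid and Ramos \cite{GMR}. It was also noted in \cite{LT} that log-convexity fails for some convex $f$. How much of it survives when nothing but convexity of $f$ is assumed?

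The known answers concern the real line and involve the first term. Popoviciu's inequality \cite{Pop} gives $2a_2\leq a_1+a_3$. Its extension to more points (\cite{VS}, see also \cite[Theorem 5a]{Gri}) gives
\begin{equation}\label{eq:VS}
(m-1)a_n\leq (m-n)a_1+(n-1)a_m,\qquad 1<n<m.
\end{equation}
This says nothing about the local behaviour of the sequence. Moreover, in several variables Popoviciu's inequality holds only for a subclass of convex functions (see \cite{BNP}).

We first show that, after the first triple, three consecutive terms satisfy nothing beyond monotonicity.

\begin{theorem}\label{thm:three}
Let $n\geq3$ and $\alpha\geq\beta\geq\gamma>0$. There are a positive nonincreasing convex function $f$ on $\R$ and i.i.d. Bernoulli random variables $X_i$ such that $(a_{n-1},a_n,a_{n+1})=(\alpha,\beta,\gamma)$.
\end{theorem}

The picture changes when we replace $a_{n-1}$ with $a_{n-2}$. Consider the inequality
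\begin{equation}\label{eq:main}
a_n-a_{n+1}\leq C\,(a_{n-2}-a_n).
\end{equation}
A convex sequence satisfies it with $C=\frac12$. For $n\geq3$, let $\Ci(n,d)$ be the least $C\geq0$ for which \eqref{eq:main} holds for all $f$ and all i.i.d. vectors in $\R^d$, with $\Ci(n,d)=\infty$ if there is none. Define $\Ce(n,d)$ in the same way for exchangeable vectors $X_1,\ldots,X_{n+1}$. Plainly, $\Ci\leq\Ce$.

\begin{theorem}\label{thm:line}
For every $n\geq3$, we have
\[
\Ci(n,1)\leq\Ce(n,1)\leq 3\,\frac{n-1}{n+1},
\]
with equalities when $3$ divides $n+1$. In particular, for real random variables and every convex $f$,
\[
a_n\leq\tfrac34a_{n-2}+\tfrac14a_{n+1},\qquad n\geq3,
\]
and the weight $\frac34$ cannot be replaced with a smaller one independent of $n$.
\end{theorem}

Our main result covers all dimensions.

\begin{theorem}\label{thm:dim}
Let $n\geq3$ and $d\geq1$. If $n\leq d$, then $\Ci(n,d)=\infty$. If $n>d$, then
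\begin{equation}\label{eq:bounds}
d-9\sqrt d\leq\Ci(n,d)\leq\Ce(n,d)\leq\min\big\{2d+6,\ d+75\sqrt d\big\}\,\frac{n-1}{n-d}
\end{equation}
and
\begin{equation}\label{eq:lower-ex}
\Ce(n,d)\geq\frac{(d+1)\,n}{52\,(n-d)}.
\end{equation}
\end{theorem}

Thus $\Ce(n,d)$ is of order $dn/(n-d)$ in the whole range where it is finite. When $d\to\infty$ and $n/d\to\infty$, both constants are $(1+o(1))d$. We also learn exactly which triples of terms obey an inequality of convexity type.

\begin{corollary}\label{cor:class}
Let $d\geq1$, $n\geq3$ and $1\leq k<n<m$. There is $\lambda\in[0,1)$ such that $a_n\leq\lambda a_k+(1-\lambda)a_m$ for all $f$ and all i.i.d. vectors in $\R^d$ if and only if $k\leq n-2$ and $n>d$.
\end{corollary}

\begin{remark}
By Corollary \ref{cor:class}, if $a_{n-2}=a_n$ for some $n>d$, $n\geq3$, then the sequence is constant from that point on. By Theorem \ref{thm:three}, two equal terms do not force this.
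\end{remark}

\begin{remark}
Theorem \ref{thm:three} rests on a classical fact: the Bernstein polynomials of degrees $m$ and $m+1$ of a piecewise affine function with knots in $\frac1m\mathbb{Z}$ coincide. This is visible from Aram\u{a}'s formula for their difference \cite{Ara}. The closest relative of Theorem \ref{thm:line} that we know is Mattner's sharp lower bound for mean absolute deviations of sample means \cite{Mat}. For three centred i.i.d. summands, it reads $\E|Y_1+Y_2+Y_3|\geq\frac43\E|Y_1|$, which is a limiting case of \eqref{eq:lambda} below. Our proof uses a reduction to two values in the same spirit.
\end{remark}

That reduction is not available in higher dimensions. Instead, we prove the upper bound in Theorem \ref{thm:dim} by constructing an explicit averaging of leave-three-out means onto leave-one-out means. Proving a convex order inequality by an explicit averaging is a standard strategy, followed also in \cite{GMR}. Here the averaging has to detect the dimension. We build it from the affine dependencies among the sample points, normalised by a truncated version of Lewis' change of density \cite{Lew}.

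Section 2 contains the proofs, in the order of the statements. Section 3 contains further examples and open questions.

\section{Proofs}

We write $N=n+1\geq4$, $M=d+1$ and $t_+=\max\{t,0\}$. For points $x_1,\ldots,x_N\in D$ with mean $\bar x$, let
\[
A_h=\binom Nh^{-1}\sum_{|I|=h}f\Big(\frac1{N-h}\sum_{i\notin I}x_i\Big),\qquad h=0,1,3,
\]
where $I$ runs over subsets of $\{1,\ldots,N\}$. If we substitute exchangeable vectors for the $x_i$, then $\E A_h=a_{N-h}$. Therefore, \eqref{eq:main} follows from the pointwise inequality
\begin{equation}\label{eq:point}
A_1-A_0\leq C\,(A_3-A_1).
\end{equation}
Both upper bounds will be proved in this form.

\subsection{Proof of Theorem \ref{thm:three}}

Let $\p(X_1=0)=\theta=1-\p(X_1=1)$, $0<\theta<1$, and let $f_m(x)=(1-mx)_+$. If $l\leq2m$, then $f_m(j/l)=0$ for $j\geq2$, so
\[
\E f_m\left(\frac{X_1+\dots+X_l}{l}\right)=\theta^l+(l-m)_+\theta^{l-1}(1-\theta).
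\]
Since $n+1\leq2(n-1)$, the triples $(a_{n-1},a_n,a_{n+1})$ corresponding to $f_n$ and $f_{n-1}$ are, respectively,
\[
\theta^{n-1}\big(1,\theta,\theta\big)\qquad\text{and}\qquad\theta^{n-1}\big(1,1,1-(1-\theta)^2\big).
\]
Take
\[
f=c+\theta^{1-n}\left(\frac{\alpha-\beta}{1-\theta}f_n+\frac{\beta-\gamma}{(1-\theta)^2}f_{n-1}\right).
\]
Then $a_{n-1}-a_n=\alpha-\beta$, $a_n-a_{n+1}=\beta-\gamma$ and $a_{n+1}=c+O(\theta)$. For small $\theta$, the constant $c$ which makes $a_{n+1}=\gamma$ is positive. \qed

\subsection{Proof of Theorem \ref{thm:line}}

Inequality \eqref{eq:point} with $C=3(N-2)/N$ is equivalent to
\begin{equation}\label{eq:lambda}
A_3-A_0\geq\lambda(A_1-A_0),\qquad\lambda=1+\frac{N}{3(N-2)}.
\end{equation}
Both sides are linear in $f$ and vanish for affine $f$. On a finite set, a convex function agrees with an affine function plus a nonnegative combination of functions $(x-t)_+$. Thus we can assume that $f(x)=(x-t)_+$. Since $(x-t)_+-(t-x)_+$ is affine, after a reflection we can also assume that $t\geq\bar x$. Then $A_0=0$ and our goal is $A_3\geq\lambda A_1$.

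Let $P$ be the set of those $i$ for which the mean of $(x_j)_{j\neq i}$ exceeds $t$. If $P$ is empty, then $A_1=0$ and we are done. The complement of $P$ is nonempty because $t\geq\bar x$. Replace the $x_i$, $i\in P$, with their mean, and do the same on the complement. This changes neither $\bar x$ nor $A_1$. It does not increase $A_3$, which is a convex permutation-invariant function of $(x_1,\ldots,x_N)$.

After an increasing affine change of variable, we are left with $k$ ones and $p=N-k$ zeros, where $1\leq k\leq N-1$ and $\frac kN\leq t\leq\frac k{N-1}$. We have
\[
A_1=\frac pN\Big(\frac k{N-1}-t\Big),\qquad A_3=\sum_{j=0}^3\pi_j\Big(\frac{k-j}{N-3}-t\Big)_+,
\]
where $\pi_j$ is the probability that a random triple contains exactly $j$ ones. In particular,
\[
\pi_0=\frac{p(p-1)(p-2)}{N(N-1)(N-2)},\qquad\pi_1=\frac{3kp(p-1)}{N(N-1)(N-2)}.
\]
As $A_3-\lambda A_1$ is piecewise affine in $t$, it is enough to check the endpoints and the interior breakpoints. At $t=\frac k{N-1}$, we have $A_1=0$. The point $\frac{k-j}{N-3}$ is interior exactly when $\frac{jN}3<k<\frac{j(N-1)}2$, which forces $j\in\{1,2\}$. This leaves three cases.

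\smallskip
\noindent
1) $t=\frac kN$. Here $t=\bar x$, so exchanging zeros and ones preserves $A_1$ and $A_3$, and we can assume that $k\leq N/2$. We find
\[
\frac{A_3}{A_1}=\frac{3(p-1)(p-2)}{(N-2)(N-3)}\ \text{ if }k\leq\frac N3,\qquad
\frac{A_3}{A_1}=\frac{6(k-1)(p-1)}{(N-2)(N-3)}\ \text{ if }\frac N3\leq k\leq\frac N2.
\]
As functions of a real variable $k$, the first expression decreases and the second increases on these ranges. Both equal $\lambda$ at $k=N/3$.

\smallskip
\noindent
2) $t=\frac{k-1}{N-3}$ and $\frac N3<k<\frac{N-1}2$. Then $A_3=\frac{\pi_0}{N-3}$ and $0<N-1-2k<k-1$, so
\[
\frac{A_3}{A_1}=\frac{(p-1)(p-2)}{(N-2)(N-1-2k)}=1+\frac{k(k-1)}{(N-2)(N-1-2k)}\geq1+\frac k{N-2}\geq\lambda.
\]

\noindent
3) $t=\frac{k-2}{N-3}$ and $\frac{2N}3<k<N-1$. Then $A_3=\frac{2\pi_0+\pi_1}{N-3}$, so
\[
\frac{A_3}{A_1}=\frac{2(p-2)+3k}{2(N-2)}=1+\frac{k}{2(N-2)}\geq\lambda.
\]
This proves \eqref{eq:lambda}.

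For sharpness, let $N=3k$, $f(x)=(x-\frac13)_+$ and $\p(X_1=1)=\theta=1-\p(X_1=0)$. If $X_1,\ldots,X_N$ contain fewer than $k$ ones, then $A_0=A_1=A_3=0$. If they contain exactly $k$ ones, then $A_0=0$ and $A_3=\lambda A_1>0$, by 1). The latter event has probability of order $\theta^k$, while more than $k$ ones occur with probability $O(\theta^{k+1})$. Hence
\begin{equation}\label{eq:extremal}
\frac{a_{n+1}}{a_n}\to0,\qquad\frac{a_{n-2}}{a_n}\to\lambda\qquad\text{as }\theta\to0.
\end{equation}
It follows that $\Ci(n,1)\geq\frac1{\lambda-1}=3\frac{n-1}{n+1}$. \qed

\subsection{Proof of Theorem \ref{thm:dim}: the upper bound}

Suppose that $n>d$, that is, $N>M$. Put $y_i=\bar x-x_i$ and $g(y)=f(\bar x+y)$, so that $\sum_iy_i=0$. Let $\mathbf E$ denote the average over ordered triples $(i,j,k)$ of distinct indices, and let $\mathbf E_i$ denote the average with $i$ fixed. Then
\[
A_0=g(0),\qquad A_1=\mathbf E\,g\Big(\frac{y_i}{N-1}\Big),\qquad A_3=\mathbf E\,g(Y),\quad\text{where }Y=\frac{y_i+y_j+y_k}{N-3}.
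\]
Note that $\mathbf E_iY=\frac{y_i}{N-1}$, which gives $A_1\leq A_3$. We shall improve on this by sharing each triple unequally among its three members.

Call an array $r=(r_{ijk})$, indexed by triples of distinct indices, \emph{balanced} if
\[
r_{ijk}=r_{ikj}\qquad\text{and}\qquad r_{ijk}+r_{jki}+r_{kij}=0.
\]
Its \emph{marginal} is $\bar r_{ij}=\frac1{N-2}\sum_{k\neq i,j}r_{ijk}$. For a symmetric array $(K_{ij})_{i\neq j}$, an antisymmetric array $(B_{ij})_{i\neq j}$ and a vector $(b_i)$, the three summands on the left hand sides below are balanced, and
\begin{equation}\label{eq:marg}
\begin{aligned}
\sum_{k\neq i,j}(K_{ij}+K_{ik}-2K_{jk})&=(N-1)K_{ij}+K_i-2K_j,\\
\sum_{k\neq i,j}(B_{ij}+B_{ik})&=(N-3)B_{ij}+B_i,\\
\sum_{k\neq i,j}(2b_i-b_j-b_k)&=(2N-3)b_i-(N-3)b_j-\sum_lb_l.
\end{aligned}
\end{equation}
Here $K_i=\sum_{j\neq i}K_{ij}$ and $B_i=\sum_{j\neq i}B_{ij}$.

We need two lemmas, proved at the end of this subsection. The dimension enters only through the first one.

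\begin{lemma}\label{lm:lewis}
Let $N>M=d+1$, $W=2N/M-1$ and $y_1,\ldots,y_N\in\R^d$. There are a symmetric matrix $(G_{ij})$ and numbers $z_1,\ldots,z_N\in[0,W]$ such that for all $i,j$,
\[
\sum_{l\neq i}G_{il}=z_i,\qquad\sum_{l\neq i}G_{il}y_l=z_iy_i,\qquad|G_{ij}|\leq1,\qquad\sum_lG_{il}^2\leq W,
\]
and $T=\sum_iz_i\geq N(N-M)/M$.
\end{lemma}

\begin{lemma}\label{lm:smooth}
Let $N\geq4$. If $t$ is balanced and $|\bar t_{ij}|\leq\eta$ for all $i\neq j$, then there is a balanced array $t'$ with the same marginal as $t$ and with all entries at most $12\eta$ in absolute value.
\end{lemma}

\noindent
\emph{Step 1: the basic array.} With $G$ and $z$ from Lemma \ref{lm:lewis}, define the balanced arrays
\[
u_{ijk}=G_{ij}+G_{ik}-2G_{jk},\qquad r_{ijk}=u_{ijk}-\frac2{N-3}(2z_i-z_j-z_k).
\]
When we compute the marginal of $r$ by \eqref{eq:marg}, the terms with $z_j$ cancel and we obtain
\[
(N-2)\bar r_{ij}=(N-1)G_{ij}+\rho_i,\qquad\rho_i=\frac{2T-3(N-1)z_i}{N-3}.
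\]
Averaging over $j\neq i$ and using $\sum_{j\neq i}y_j=-y_i$ gives
\[
(N-2)\mathbf E_ir=z_i+\rho_i=\frac{2(T-Nz_i)}{N-3},\qquad(N-2)\mathbf E_i(ry_j)=\Big(z_i-\frac{\rho_i}{N-1}\Big)y_i.
\]
By symmetry, $\mathbf E_i(ry_k)=\mathbf E_i(ry_j)$, so
\[
(N-2)\mathbf E_i\big(r(y_i+y_j+y_k)\big)=\Big(3z_i+\frac{N-3}{N-1}\rho_i\Big)y_i=\frac{2T}{N-1}y_i.
\]
Consequently, for every $i$,
\begin{equation}\label{eq:key}
\mathbf E_ir\leq\sigma,\qquad\mathbf E_i(rY)=\sigma\frac{y_i}{N-1},\qquad\text{where }\sigma=\frac{2T}{(N-2)(N-3)}>0.
\end{equation}
The point is that $\sigma$ does not depend on $i$. Moreover, the left hand sides depend on $r$ only through its marginal.

\smallskip
\noindent
\emph{Step 2: Jensen's inequality.} Suppose that $s$ is balanced, $\bar s=\bar r$ and $s\geq-L$ for some $L>0$. Let $q=1+s/L\geq0$ and $c=\sigma/L$. By \eqref{eq:key},
\[
\mathbf E_iq\leq1+c,\qquad\mathbf E_i(qY)=(1+c)\frac{y_i}{N-1}.
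\]
Putting the missing mass $1+c-\mathbf E_iq$ at the origin and applying Jensen's inequality, we get
\[
(1+c)\,g\Big(\frac{y_i}{N-1}\Big)\leq\mathbf E_i\big(q\,g(Y)\big)+(1+c-\mathbf E_iq)\,g(0).
\]
Since $s$ is balanced and $Y$ is symmetric in $i,j,k$, we have $\mathbf Eq=1$ and $\mathbf E(q\,g(Y))=A_3$. Averaging over $i$ thus yields $(1+c)A_1\leq A_3+cA_0$, which is \eqref{eq:point} with $C=L/\sigma$.

We shall have $L=L_0+\frac{4W}{N-3}$ for some $L_0>0$. Then the bounds $T\geq N(N-M)/M$ and $W\leq2N/M$ give
\begin{equation}\label{eq:L0}
\frac L\sigma\leq\Big(L_0+\frac{8N}{M(N-3)}\Big)\frac{M(N-2)(N-3)}{2N(N-M)}\leq\Big(\frac{L_0M}2+4\Big)\frac{n-1}{n-d}.
\end{equation}
We have $|u|\leq4$ and $r-u\geq-\frac{4W}{N-3}$. So $s=r$ is admissible with $L_0=4$, which proves the upper bound in \eqref{eq:bounds} with the factor $2d+6$.

\smallskip
\noindent
\emph{Step 3: removing the factor $2$.} The array $u$ is rarely much below $-2$, so we can truncate it and repair its marginal. Let
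\[
e_{ijk}=\big(-2-\min\{u_{ijk},u_{jki},u_{kij}\}\big)_+,\qquad t=\frac{e}{2+e}\,u.
\]
As $e$ is symmetric in all three indices, $t$ is balanced. Furthermore, $u-t=\frac{2u}{2+e}\geq-2$ and $|t|\leq2e$.

Since all entries of $G$ lie in $[-1,1]$, each of $u_{ijk}$, $u_{jki}$, $u_{kij}$ is at least $-2-|G_{ik}|-|G_{jk}|$. Therefore $e_{ijk}\leq|G_{ik}|+|G_{jk}|$. By the Cauchy-Schwarz inequality and Lemma \ref{lm:lewis},
\[
|\bar t_{ij}|\leq4\sqrt{\frac W{N-2}}\leq\frac8{\sqrt M}.
\]
Let $t'$ be given by Lemma \ref{lm:smooth}. The array $s=r-t+t'=(u-t)+(r-u)+t'$ is balanced, has the same marginal as $r$ and is admissible with $L_0=2+96/\sqrt M$. In \eqref{eq:L0}, this gives the factor $M+4+48\sqrt M\leq d+75\sqrt d$.

\smallskip
It remains to prove the lemmas.

\begin{proof}[Proof of Lemma \ref{lm:lewis}]
Let $v_i=(1,y_i)\in\R^M$ and let $V$ be the span of these vectors. For $w\in[1,W]^N$, the operator $\Sigma(w)=\sum_iw_iv_iv_i^\top$ is positive definite on $V$. Fix a minimiser $w$ of
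\[
\Psi(w)=\log{\det}_V\Sigma(w)+\sum_i\frac1{w_i}
\]
on $[1,W]^N$, and write $\Sigma=\Sigma(w)$.

The numbers $\tau_i=w_i\langle\Sigma^{-1}v_i,v_i\rangle$ are the diagonal entries of an orthogonal projection of rank $\dim V$. Hence $0<\tau_i\leq1$ and $\sum_i\tau_i\leq M$. We have $\partial_i\Psi=(w_i\tau_i-1)/w_i^2$. By minimality, $w_i\tau_i\geq1$ if $w_i<W$, and $w_i\tau_i\leq1$ if $w_i>1$. The latter bound is trivial when $w_i=1$. So $w_i\tau_i\leq1$ for all $i$, with equality whenever $w_i<W$.

Set
\[
G_{ij}=w_iw_j\langle\Sigma^{-1}v_i,v_j\rangle,\qquad z_i=w_i-G_{ii}=w_i(1-\tau_i)\in[0,W].
\]
The matrix $G$ is positive semidefinite with $G_{ii}=w_i\tau_i\leq1$, so $|G_{ij}|\leq1$. From the definition of $\Sigma$,
\[
\sum_lG_{il}v_l=w_iv_i,\qquad\sum_l\frac{G_{il}^2}{w_l}=G_{ii}\leq1.
\]
The first identity says that $\sum_{l\neq i}G_{il}v_l=z_iv_i$, which contains both identities of the lemma. The second gives $\sum_lG_{il}^2\leq W$.

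Finally, let $\kappa=N/M$, so that $W=2\kappa-1\leq\kappa^2$. If $w_i<W$, then $z_i=\tau_i^{-1}-1\geq W-\kappa^2\tau_i$ by the AM-GM inequality. If $w_i=W$, then $z_i=W-W\tau_i\geq W-\kappa^2\tau_i$ as well. Summing over $i$, we obtain $T\geq NW-\kappa^2M=N(\kappa-1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:smooth}]
Let $R_i=\sum_{j\neq i}\bar t_{ij}$. Summing $t_{ijk}+t_{jki}+t_{kij}=0$ over $j,k$ shows that $\sum_{j\neq i}\bar t_{ji}=-R_i/2$. Summing this over $i$ shows that $\sum_iR_i=0$. Put
\[
K_{ij}=\frac{\bar t_{ij}+\bar t_{ji}}{2(N-1)},\qquad B_{ij}=\frac{\bar t_{ij}-\bar t_{ji}}{2(N-3)},\qquad b_i=-\frac{R_i}{2(N-1)(N-3)},
\]
and define the balanced array
\[
t'_{ijk}=(N-2)\big(K_{ij}+K_{ik}-2K_{jk}+B_{ij}+B_{ik}+2b_i-b_j-b_k\big).
\]
We have $K_i=\frac{R_i}{4(N-1)}$, $B_i=\frac{3R_i}{4(N-3)}$ and $\sum_lb_l=0$. It follows that $2K_j+(N-3)b_j=0$ and $K_i+B_i+(2N-3)b_i=0$. By \eqref{eq:marg}, the marginal of $t'$ is then $(N-1)K_{ij}+(N-3)B_{ij}=\bar t_{ij}$.

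Since $N\geq4$, the quantities $(N-2)|K_{ij}|$, $(N-2)|B_{ij}|$ and $(N-2)|b_i|$ are at most $\eta$, $2\eta$ and $\eta$, respectively. Hence $|t'|\leq12\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}: the lower bounds}

All examples live on the simplex spanned by the standard basis vectors $e_1,\ldots,e_M$ of $\R^M$, which we identify with a subset of $\R^d$. In this subsection, $x_i$ denotes the $i$th coordinate of a point $x$ of the simplex.

\smallskip
\noindent
\emph{The case $n\leq d$.} Let $X_1$ be uniform on $\{e_1,\ldots,e_{n+1}\}$ and let $f(x)=1-\min_{i\leq n+1}x_i$. A sample of size at most $n$ misses one of these vectors, whereas a sample of size $n+1$ contains all of them with positive probability. Thus
\begin{equation}\label{eq:plateau}
a_1=\dots=a_n=1>a_{n+1},
\end{equation}
and $\Ci(n,d)=\infty$.

\smallskip
\noindent
\emph{The lower bound in \eqref{eq:bounds}.} Let $n>d$ and let $X_1$ be uniform on $\{e_1,\ldots,e_M\}$. Define $f(x)$ as the sum of the $n$ largest members of the family
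\[
(n-2)x_i-l,\qquad i=1,\ldots,M,\quad l=0,1,2,\ldots.
\]
This is a maximum of finitely many affine functions. Adding a constant makes it nonnegative without affecting \eqref{eq:main}, so we need not worry about its sign.

Consider a sample of size $m$ in which $e_i$ occurs $c_i$ times, and let $x=(c_i/m)_{i\leq M}$ be its mean. Call the $m$ members of the family with $l<c_i$ \emph{occupied}. Their sum is
\[
\Phi=\frac{n-2}m\sum_ic_i^2-\sum_i\binom{c_i}2.
\]
Since $\E\sum_ic_i(c_i-1)=m(m-1)/M$, its expectation is
\[
\phi_m=(n-2)\Big(1+\frac{m-1}M\Big)-\frac{m(m-1)}{2M}.
\]
Thus $\phi_m-\phi_{m+1}=(m-n+2)/M$. We now compare $f(x)$ with $\Phi$ for three values of $m$.

If $m=n-2$, the members of the family are the integers $c_i-l$. The occupied ones are exactly the positive ones, and there are $M\geq2$ zeros. So $f(x)=\Phi$ and $a_{n-2}=\phi_{n-2}$.

If $m=n$, then $\Phi$ is a sum of $n$ members, so $f(x)\geq\Phi$ and $a_n\geq\phi_n$.

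If $m=n+1$, the occupied members are $k-3x_i$, $1\leq k\leq c_i$, and all the others are nonpositive. Let $\mu=\max_ix_i$. When $\mu\leq\frac13$, all occupied members are at least $1-3\mu\geq0$, and $f(x)$ is obtained from $\Phi$ by dropping the smallest one. So $f(x)\leq\Phi-1+3\mu$. When $\mu>\frac13$, we bound $f(x)$ by the sum of all positive members. Using $(t-1)_++(t-2)_+\leq t^2/3$, we get
\[
f(x)\leq\Phi+\sum_i\sum_{k\geq1}(3x_i-k)_+\leq\Phi+3\sum_ix_i^2\leq\Phi+3\mu.
\]
In both cases, $f(x)\leq\Phi-1+6\mu$. Also,
\[
(\E\mu)^2\leq\E\sum_ix_i^2\leq\frac1{n+1}+\frac1M\leq\frac2M,
\]
so $a_{n+1}\leq\phi_{n+1}-1+6\sqrt{2/M}$.

Altogether,
\[
a_{n-2}-a_n\leq\frac1M,\qquad a_n-a_{n+1}\geq1+\frac2M-6\sqrt{\frac2M}.
\]
Therefore $\Ci(n,d)\geq M+2-6\sqrt{2M}\geq d-9\sqrt d$.

\smallskip
\noindent
\emph{The bound \eqref{eq:lower-ex}.} Write $N=c_1+\dots+c_M$ with integers $1\leq c_i\leq\lceil N/M\rceil$. Let $X_1,\ldots,X_N$ be a uniformly random ordering of a list in which $e_i$ occurs $c_i$ times. Let $f(x)=\max_i(c_i/N-x_i)\geq0$. The probability $\pi=\p(X_1=X_2)$ satisfies
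\[
\pi=\frac{\sum_ic_i(c_i-1)}{N(N-1)}\leq\frac{2(N-M)}{M(N-1)},\qquad\pi\leq\frac{\lceil N/2\rceil-1}{N-1}\leq\frac12.
\]
If we remove $h$ entries from the list, $h_i$ of them equal to $e_i$, then the value of $f$ at the mean of the rest is $\frac1{N-h}\max_i(h_i-hc_i/N)$. This gives $a_{n+1}=0$ and $a_n=(1-\pi)/N$. For $h=3$, the number $\max_ih_i$ is at most one plus the number of equal pairs among the removed entries. Hence
\[
a_{n-2}\leq\frac{1+3\pi-3/N}{N-3}=\frac1N+\frac{3\pi}{N-3}.
\]
Thus $a_n-a_{n+1}\geq\frac1{2N}$ and $a_{n-2}-a_n\leq\frac{13\pi}N$. We conclude that $\Ce(n,d)\geq\frac1{26\pi}$, which implies \eqref{eq:lower-ex}. \qed

\subsection{Proof of Corollary \ref{cor:class}}

The existence of $\lambda$ is equivalent to the existence of a finite $C$ with $a_n-a_m\leq C(a_k-a_n)$. If $k=n-1$ or $n\leq d$, then Theorem \ref{thm:three} or \eqref{eq:plateau} provides an example with $a_k=a_n>a_{n+1}\geq a_m$, so there is no such $C$.

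Suppose that $k\leq n-2$ and $n>d$, and let $\delta_j=a_j-a_{j+1}$. By Theorem \ref{thm:dim}, $\delta_j\leq\Ci(j,d)(\delta_{j-1}+\delta_{j-2})$ with a finite constant for every $j\geq n$. By induction, each of $\delta_n,\ldots,\delta_{m-1}$ is at most a constant times $\delta_{n-1}+\delta_{n-2}\leq a_k-a_n$. \qed

\section{Final remarks}

\begin{remark}
In the log-convexity theorem of \cite{LT}, complete monotonicity cannot be weakened to monotonicity of any finite order, even at the cost of a constant factor. Fix $n\geq3$ and an integer $p\geq2$. The function $f(x)=(1-(n-1)x)_+^p$ satisfies $(-1)^jf^{(j)}\geq0$ for $j<p$. For the variables from the proof of Theorem \ref{thm:three}, we have $a_{n-1}=\theta^{n-1}$, $a_n\sim n^{1-p}\theta^{n-1}$ and $a_{n+1}=O(\theta^n)$. So $a_n^2/(a_{n-1}a_{n+1})\to\infty$ as $\theta\to0$. A small perturbation makes $f$ and the $X_i$ strictly positive.
\end{remark}

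\begin{remark}
Theorem \ref{thm:line} has no multiplicative counterpart. When $3$ divides $n+1$, the example \eqref{eq:extremal} rules out $a_n\leq Ca_{n-2}^{\omega}a_{n+1}^{1-\omega}$ for every $C$ and every $\omega\in[0,1)$.
\end{remark}

\begin{remark}
Two questions remain open. First, when $n>d$ and $n-d=o(d)$, our bounds do not determine the order of $\Ci(n,d)$, which lies between $d$ and $d^2/(n-d)$. Second, is there a universal constant $C$ such that for i.i.d. real random variables and all convex $f$,
\[
a_n-a_{n+1}\leq C\,\frac{a_k-a_n}{n-k},\qquad1\leq k\leq n-2\,?
\]
The case $k=1$ follows from \eqref{eq:VS}. Theorem \ref{thm:line} settles the case $k=n-2$ and shows that $C$ would have to be at least $6$.
\end{remark}

\end{document}
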